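\documentclass[prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Qtw}{\mathcal{Q}_{\leftrightarrow}}
\newcommand{\Qc}{\underline{\mathcal{Q}}_{\leftrightarrow}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{An elementary proof of the computational capacity separation\\
from one-to-one one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum channel can be almost perfect and still be useless to efficient
parties who want to send a qubit. Meyer et al.\ showed this assuming one-to-one
one-way functions secure against polynomial-size quantum circuits: for every
$0<\delta\le 1$, there is an $n$-qubit dephasing channel of polynomial gate
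complexity whose two-way quantum capacity is $n\log 2-\Theta(n^\delta)$, while
its computational two-way quantum capacity vanishes. We give a short proof under
the same assumption. A greedy code gives the lower bound on the unbounded
capacity. The upper bounds on both capacities follow by averaging the fidelity
of a protocol over its phase errors. The proof needs no teleportation
stretching, entanglement measure or asymptotic coding theorem. We also construct
the required pseudorandom noise directly from the one-way function, so no
cryptographic theorem is imported.
\end{abstract}

\maketitle

The capacity of a quantum channel tells us that good codes exist, but not
whether anyone can run them. Meyer, Rizzo, Raza, Leone, Jerbi and
Eisert~\cite{MRR} made this distinction quantitative with the
\emph{computational two-way quantum capacity}, which allows only polynomially
many channel uses and gates. Their main result~\cite[Theorem~8]{MRR} states that,
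if quantum-secure one-to-one one-way functions exist, this capacity can vanish
for an efficient channel whose unbounded capacity is nearly maximal. Their
channel applies a pseudorandom pattern of phase flips.

Their proof passes through entanglement theory. Teleportation
stretching~\cite{PLOB}, with its gate cost tracked, identifies each of the two
capacities with a distillable entanglement of the Choi state. The unbounded one
is evaluated using the quantum coding theorem~\cite{Devetak}, the Rains
bound~\cite{Rains} and data processing of the relative entropy. The computational
one is controlled by a smoothing property, and the pseudorandom generator is
taken from the literature.

In this work, we keep the idea of pseudorandom dephasing and replace this
analysis by two observations. First, few error patterns occur, so a greedy code
corrects all of them in a single channel use. Second, the fidelity of any
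protocol is the average of a nonnegative function of the error patterns, and
for uniform patterns this average is at most the inverse of the message
dimension. Given the generator used in Ref.~\cite{MRR}, the separation follows
in a few lines. We prove the existence of the generator as well, in the end
matter. What we give up is the exact capacity formula for dephasing
channels~\cite[Lemma~7]{MRR}, which the separation does not require.

Our contribution is this shorter route; its ingredients are known and are
credited where they appear. In particular, using an efficient protocol as a
distinguisher is the basic argument of
pseudoentanglement~\cite{Pseudo,ABV}. It is applied to Choi states in
Ref.~\cite{MRR}, and it underlies recent limits on efficient distillation from
mixed states~\cite{URTL}. Earlier, Aaronson~\cite{Aaronson} derived the hardness
of the Harlow--Hayden decoding task~\cite{HH} from injective one-way functions;
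see also Refs.~\cite{Brakerski,Uhlmann} on the complexity of decoding.
\smallskip

{\bf Computational setting.}
We work in the model of Refs.~\cite{MRR,CRE}. Objects come in sequences indexed
by $n$, and the complexity of an operation is its number of two-qubit gates.
Ancillas in $\ket{0}$ and discarding are free. Since only gates are counted,
channels, protocols and adversaries are all non-uniform circuit families.
Logarithms are natural, and $g\simeq h$ means that $|g-h|$ is negligible, that
is, eventually smaller than every inverse polynomial.

Let $u_n$ be the uniform distribution on $\{0,1\}^n=\bbF_2^n$. A distribution
$p_n$ is \emph{pseudorandom} if, for every polynomially bounded $m$, the
acceptance probabilities of any polynomial-size quantum circuit on
$p_n^{\otimes m}$ and on $u_n^{\otimes m}$ differ negligibly. A
\emph{quantum-secure one-to-one one-way function} is a family of injective maps
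$f_s\colon\{0,1\}^s\to\{0,1\}^{w(s)}$, computed by polynomial-size circuits,
with the following property. For every polynomial size bound, the best
probability with which a quantum circuit of that size recovers a uniform $x$
from $f_s(x)$ is negligible in $s$.
\smallskip

{\bf The two capacities.}
A \emph{protocol} $\calL$ is an LOCC comb: Alice and Bob interleave $m$ uses of
a channel $\Phi$ with local operations and two-way classical communication. It
\emph{transmits dimension $d$ with error $\epsilon$} if the resulting channel
from Alice to Bob preserves every state of a $d$-dimensional message and a
reference system with (squared) fidelity at least $1-\epsilon$. Let
$\Qtw^\epsilon(\Phi^{[m]};G)$ be the largest $\log d$ attained by protocols with
at most $G$ gates. The unbounded and computational two-way quantum capacities
are~\cite{MRR}
\begin{align}
\Qtw(\Phi)&=\lim_{\epsilon\to0}\lim_{m\to\infty}
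  \frac{\Qtw^\epsilon(\Phi^{[m]};\infty)}{m},\\
\Qc(\Phi_n)&\simeq\lim_{\epsilon\to0}\lim_{\ell\to\infty}\liminf_{k\to\infty}
  \frac{\Qtw^\epsilon(\Phi_n^{[n^k]};n^{k\ell})}{n^k}.\label{eq:comp}
\end{align}
The limits in Eq.~\eqref{eq:comp} are limits of functions of $n$ modulo
$\simeq$, not pointwise limits. Their construction will not matter for the
separation: for each fixed $k$, $\ell$ and $\epsilon<1/2$, the numerator will be
exactly zero for all large $n$.
\smallskip

{\bf Codes and tests for dephasing channels.}
For a distribution $p$ on $\bbF_2^n$, consider the $n$-qubit channel
\begin{align}
\calD_p[\rho]=\sum_{z}p(z)\,Z^z\rho Z^z,
\end{align}
where $Z^z$ applies a Pauli $Z$ at each position where $z$ has a one. We begin
with achievability. This is the Gilbert--Varshamov argument~\cite{GV}, carried
out in the Hadamard basis as is usual for phase errors~\cite{CSS}.

\begin{lemma}[Greedy code]\label{lem:code}
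If $p$ is supported on $S\subseteq\bbF_2^n$, then one use of $\calD_p$ transmits
dimension at least $2^n/|S|^2$ with zero error and no classical communication.
\end{lemma}
\begin{proof}
Let $K\subseteq\bbF_2^n$ be a subspace that is maximal subject to
$K\cap(S+S)=\{0\}$. A vector outside $K+S+S$ could be adjoined to $K$, so there
is no such vector, and $|K||S|^2\ge 2^n$.

Alice encodes her message as $\ket{\psi}=\sum_{c\in K}\alpha_c\ket{c}$. With
Hadamard gates before and after the channel, the error $Z^z$ turns this into
$\sum_c\alpha_c\ket{c+z}$. The sums $c+z$ with $c\in K$ and $z\in S$ are all
distinct, so Bob can apply an isometry with
$\ket{c+z}\mapsto\ket{c}\ket{z}$. He obtains $\ket{\psi}\ket{z}$ and discards
$z$. The resulting channel is the identity.
\end{proof}

For the converse bounds, fix a protocol $\calL$ with $m$ channel uses and message
dimension $d$. Given $\bz=(z_1,\dots,z_m)\in(\bbF_2^n)^m$, run $\calL$ on half of
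$\ket{\phi_d}=d^{-1/2}\sum_i\ket{ii}$, with the $j$th channel use replaced by the
unitary $Z^{z_j}$. Then test whether the reference and Bob's output are in the
state $\ket{\phi_d}$. Let $T(\bz)$ be the probability that this test accepts.

\begin{lemma}[Fidelity test]\label{lem:test}
If $\calL$ transmits dimension $d$ over $\calD_p$ with error $\epsilon$, then
\begin{align}\label{eq:test}
\E_{\bz\sim p^{\otimes m}}T(\bz)\ge1-\epsilon,\qquad
\E_{\bz\sim u_n^{\otimes m}}T(\bz)\le\frac1d.
\end{align}
\end{lemma}
\begin{proof}
Drawing the $z_j$ independently from $p$ implements $m$ uses of $\calD_p$, which
gives the first inequality. Drawing them uniformly implements $\calD_{u_n}$,
which erases all off-diagonal matrix entries. This amounts to Alice measuring in
the computational basis and telling Bob the outcome. The whole protocol is then
LOCC, with the reference on Alice's side, so the reference and Bob's output end
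in a separable state. Such a state passes with probability at most $1/d$
(cf.\ Ref.~\cite{Horodecki}), because
$|\langle\phi_d|\alpha\otimes\beta\rangle|^2=|\sum_i\alpha_i\beta_i|^2/d\le1/d$
for unit vectors $\alpha$ and $\beta$.
\end{proof}

{\bf Separating the capacities.}
It remains to choose the noise. Fix $0<\delta\le1$ and put
$s=\lceil n^\delta/4\rceil$.

\begin{lemma}[Sparse pseudorandom noise]\label{lem:noise}
If quantum-secure one-to-one one-way functions exist, there is a pseudorandom
distribution $p_n$ on $\bbF_2^n$, sampled by a polynomial-size circuit, with
\begin{align}
|\operatorname{supp}p_n|\le 2^{2s},\qquad \max_z p_n(z)\le2^{-s}.
\end{align}
\end{lemma}
This is the standard cryptographic input that Ref.~\cite{MRR} also uses: stretch
$s$ bits to $n-s$ bits with a quantum-secure pseudorandom generator, and append
$s$ uniform bits. Any such generator will do. A proof from first principles is in
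the end matter.

\begin{theorem}[Capacity separation~\cite{MRR}]\label{thm:main}
Assume that quantum-secure one-to-one one-way functions exist. For every
$0<\delta\le1$, there is an $n$-qubit dephasing channel $\calD_n$ of polynomial
complexity with
\begin{align}
\Qc(\calD_n)\simeq0,\qquad \Qtw(\calD_n)=n\log2-\Theta(n^\delta).
\end{align}
\end{theorem}
Ref.~\cite{MRR} writes the deficit as $\Omega(n^\delta)$, while near-maximality
calls for $O(n^\delta)$; we prove both. The range $\delta\le1$ loses nothing,
since the deficit can never exceed $n\log 2$.

\begin{proof}
Let $\calD_n=\calD_{p_n}$ with $p_n$ from Lemma~\ref{lem:noise}. Sampling $z$
and applying $Z^z$ takes polynomially many gates.

\emph{Computational capacity.} Fix $k$, $\ell$ and $\epsilon<1/2$. Suppose that,
for infinitely many $n$, a protocol with $m=n^k$ uses and at most $n^{k\ell}$
gates transmits some dimension $d\ge2$ with error $\epsilon$. We may take $d=2$,
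by using only the first two basis states of the message and letting Bob discard
all but the qubit that carries them. Then $T(\bz)$ is the acceptance probability
of a polynomial-size circuit with input $\bz$: it prepares a Bell pair, simulates
both parties, inserts $mn$ controlled-$Z$ gates, and makes a Bell measurement. By
Eq.~\eqref{eq:test}, this circuit distinguishes $p_n^{\otimes m}$ from
$u_n^{\otimes m}$ with advantage at least $1/2-\epsilon$, contradicting
pseudorandomness. Hence $\Qtw^\epsilon(\calD_n^{[n^k]};n^{k\ell})=0$ for all
large $n$, and $\Qc(\calD_n)\simeq0$.

\emph{Unbounded capacity.} Applying Lemma~\ref{lem:code} to each channel use
gives $\Qtw(\calD_n)\ge(n-4s)\log2$. Conversely, $p_n\le2^{n-s}u_n$ pointwise and
$T\ge0$, so for every protocol Eq.~\eqref{eq:test} gives
\begin{align}\label{eq:converse}
1-\epsilon\le\E_{p_n^{\otimes m}}T
\le2^{(n-s)m}\,\E_{u_n^{\otimes m}}T\le\frac{2^{(n-s)m}}{d}.
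\end{align}
Taking logarithms, dividing by $m$ and letting $m\to\infty$ yields
$\Qtw(\calD_n)\le(n-s)\log2$.
\end{proof}

Equation~\eqref{eq:converse} is an elementary instance of the max-relative
entropy converse of Christandl and M\"uller-Hermes~\cite{CMH}.
\smallskip

{\bf Outlook.}
The proof shows that the separation does not depend on regularization. Under the
assumption of Theorem~\ref{thm:main}, unbounded parties send $n-O(n^\delta)$
qubits perfectly through one unassisted use of $\calD_n$. Efficient parties, with
polynomially many uses and two-way communication, cannot send one qubit at any
fixed error below $1/2$ once $n$ is large. The obstacle is finding the error
pattern. Bob can always find it by trying each $z\in S$ against a parity-check
matrix of $K$, so the code of Lemma~\ref{lem:code} is efficient whenever $|S|$ is
polynomial. This also recovers the polynomial side of the transition
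in Ref.~\cite[Theorem~9]{MRR}.

\appendix
\section{End Matter}

The generator below is the Blum--Micali--Yao construction~\cite{BMY} with the
Goldreich--Levin bit~\cite{GL}. Hashing between iterations is due to Goldreich,
Krawczyk and Luby~\cite{GKL}, and its analysis by collision probabilities follows
Refs.~\cite{HHR,YGLW}. We hard-wire the hash functions into the circuit, as the
gate-counting model permits. The inverter is the Fourier-sampling circuit of
Adcock and Cleve~\cite{AC}. None of these results is assumed.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
\emph{Construction.} Write $f=f_s$. Take $x_1\in\bbF_2^s$ uniform and set
$x_{i+1}=M_if(x_i)$, for fixed binary $s\times w(s)$ matrices $M_i$. We choose
them one at a time so that the distribution $q_i$ of $x_i$ has collision
probability
\begin{align}\label{eq:collision}
\|q_i\|_2^2\le i\,2^{-s}.
\end{align}
This holds for $i=1$. Two independent copies of $x_i$ coincide with probability
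$\|q_i\|_2^2$. Otherwise their images under $f$ differ, and a uniformly random
matrix maps these images to the same string with probability $2^{-s}$. So some
$M_i$ gives $\|q_{i+1}\|_2^2\le\|q_i\|_2^2+2^{-s}$.

With $r\in\bbF_2^s$ uniform and independent of $x_1$, let $p_n$ be the
distribution of
\begin{align}
(r\cdot x_1,\ \dots,\ r\cdot x_{n-s},\ r).
\end{align}
This string is computed efficiently from the $2s$ bits $(x_1,r)$, and it ends in
$s$ uniform bits. Only pseudorandomness remains to be shown.

\emph{Replacing one bit.} Fix a polynomial-size distinguisher on $m$ samples,
with $m$ polynomially bounded. Overwrite the $m(n-s)$ inner-product bits by fresh
uniform bits, one at a time from left to right. This turns $p_n^{\otimes m}$ into
$u_n^{\otimes m}$.

Consider the step that overwrites $r\cdot x_i$ in some sample. The rest of the
input can be generated efficiently from $y=f(x_i)$, $r$ and fresh coins. Indeed,
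everything to the left is uniform, the remainder of this sample is determined by
$r$ and $x_{i+1}=M_iy$, and later samples are independent draws from $p_n$. Let
$t(y,r,b)$ be the probability that the distinguisher accepts the input so
generated when the bit in question is $b$. Averaging over uniform $r$ and $b$,
define
\begin{align}
a(x)&=\E_{r,b}\big[t(f(x),r,r\cdot x)-t(f(x),r,b)\big]\nonumber\\
    &=\E_{r,b}\big[(-1)^{r\cdot x+b}\,t(f(x),r,b)\big].
\end{align}
As $x_i$ is independent of $r$, the acceptance probabilities before and after the
step differ by $\Delta=\sum_xq_i(x)a(x)$.

\emph{Inverting $f$.} Let $U$ be a polynomial-size unitary circuit that uses
$y,r,b$ only as controls, generates this input on ancillas, runs the
distinguisher, and writes its verdict to one qubit. Coins are made with Hadamard
gates and measurements are deferred. Put $V=U^\dagger ZU$, with $Z$ acting on the
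verdict. For fixed values of the controls, its action on the ancillas satisfies
$\bra{0}V_{y,r,b}\ket{0}=1-2t(y,r,b)$.

Given $y=f(x)$, prepare $(r,b)$ in uniform superposition, apply $V$, apply
Hadamard gates to $(r,b)$, and measure. The outcome $(x,1)$ with all ancillas
zero has amplitude
\begin{align}
\E_{r,b}\big[(-1)^{r\cdot x+b}\big(1-2t(f(x),r,b)\big)\big]=-2a(x).
\end{align}
This circuit therefore recovers a uniform $x$ with probability at least
$4\cdot2^{-s}\|a\|_2^2$. Since $n\le(4s)^{1/\delta}$, its size is bounded by one
polynomial in $s$ for all steps. One-wayness gives a negligible $\eta$,
independent of the step, with $2^{-s}\|a\|_2^2\le\eta(s)$. By the Cauchy--Schwarz
inequality and Eq.~\eqref{eq:collision},
\begin{align}
|\Delta|\le\|q_i\|_2\,\|a\|_2\le\sqrt{n\,\eta(s)}.
\end{align}
Summing over the steps bounds the distinguishing advantage by
$mn\sqrt{n\,\eta(s)}$. This is negligible in $n$ because $s\ge n^\delta/4$.
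\end{proof}

\end{document}
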